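# IDENTIFIED BUT NOT RECOVERABLE: A σ⁻⁴ BARRIER FOR DOMAIN GENERALIZATION WITH GAUSSIAN STYLE FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Content–style approaches to domain generalization identify a latent variable model, recover the content of each test observation, and predict from it. We determine when recovery is possible if the model is known exactly. We consider Gaussian observation noise of level $\sigma$, fixed content dimension, and $n$ Gaussian style factors whose parameters lie in a fixed nondegenerate range. For well-conditioned mixing with a regular Jacobian determinant, inverting the mixing function recovers content with error $O(\sigma+\sigma^2\sqrt n)$. Once $n\gg\sigma^{-4}$, there is a mixing function, with Jacobian close to the identity, for which every predictor is near chance on a random test domain. For additive coupling mixing, we obtain the minimax recovery error up to constants. It has transitions at $n\asymp\sigma^{-8/3}$ and $n\asymp\sigma^{-4}$. In the same class, one additional observation with the same style distribution gives error $O(\sigma)$ for every $n$. The lower bounds come from wiretap codes that can be decoded from the clean style but not from the noisy style.

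## 1 INTRODUCTION

Domain generalization (DG) asks for a predictor that works in domains absent from training (Blanchard et al., 2011). One route is to separate content, whose class-conditional distribution is stable, from style, whose distribution changes. Much work has sought weaker conditions under which this separation is identifiable (Kong et al., 2022; Li et al., 2023; Shrestha & Fu, 2025).

Our starting point is *Domain Generalization via Content Factors Isolation: A Two-Level Latent Variable Modeling Approach*, hereafter CFI. Its observations carry additive noise, $x=g(z_c,z_s)+\epsilon$. Its identifiability proof removes this noise by deconvolving distributions. Its Proposition 1, however, obtains DG from the premise that content can be recovered from an individual observation, to which deconvolution does not apply.

We ask when this premise can be met. The predictor is given the true mixing function, the noise level, and the content distributions. Our lower bounds therefore survive any improvement in identifiability theory and any amount of training data.

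The governing quantity is
$$\delta=\sigma^2\sqrt n .$$
A style vector drawn from $\mathcal N(\theta,I_n)$ lies about $\sqrt n$ from $\theta$, and noise increases this distance by about $\delta/2$. The displacement is easy to undo when $\theta$ is known. In an unseen domain it is not known, and a nonlinear mixing function can turn the displacement into an arbitrary shift of the content of comparable size.

**Contributions.** Under the Gaussian assumptions of § 3, we prove the following.

- *A threshold for DG.* Inverting a regular mixing function succeeds when $\sigma,\delta\ll1$ (Theorem 1). When $\delta\gg1$, some regular mixing function defeats every predictor (Theorem 2). A circuit of linear size suffices when $n$ exceeds a larger fixed power of $1/\sigma$ (Theorem 3).
- *The optimal recovery rate.* For Lipschitz additive couplings, the minimax error has order $\sigma+\min(\delta^{3/2},\delta)$. This determines how far inversion can be improved (Theorem 4).
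- *Recovery from one extra observation.* For the same couplings, a second observation with the same style distribution removes all dependence on $n$ (Theorem 5). In our hard instances, one unlabeled test point suffices.

## 2 PROBLEM FORMULATION

**Formal setup.** A domain $e$ determines a law $P_e$ for a label $y$ in a finite set, content $z_c\in\mathbb R^{n_c}$, style $z_s\in\mathbb R^n$, and an observation $x\in\mathbb R^d$, where $d=n_c+n$. The law of $(y,z_c)$ is shared by all domains.

Predictors and estimators may be randomized. They may use the whole model, and any training data independent of the test domain and test point. They are not told the test domain.

**Average accuracy and recovery error.** For a distribution $\Pi$ over test domains, a predictor $\phi$, and a content estimator $\hat z$, define
$$\mathrm{Acc}_\Pi(\phi)=\mathbb E_{e\sim\Pi}P_e(\phi(x)=y),\qquad \mathrm{Err}(\hat z)=\sup_e\big(\mathbb E_e|\hat z(x)-z_c|^2\big)^{1/2}.$$
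Chance accuracy is $p_{\max}=\max_yP(y)$.

Positive constants $c,C$, including those hidden in $\asymp$ and $O(\cdot)$, depend only on $n_c$ and on the parameters $L,\eta$ below. For a random vector $X$, write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

## 3 THE DATA GENERATION MODEL

### 3.1 MODEL DEFINITION

Content and style are independent given the label and domain. The content distributions are unrestricted, and
$$z_s\mid y,e\sim\mathcal N(\theta_{y,e},v_{y,e}I_n),\qquad x=g(z_c,z_s)+\sigma\epsilon,\qquad\epsilon\sim\mathcal N(0,I_d).$$
The noise is independent of everything else, and $0<\sigma\le1/5$. A domain is any assignment of parameters
$$(\theta_{y,e},v_{y,e})\in\Theta=[-3,3]^n\times[0.1,3].$$

Justification. These are the style distributions and parameter ranges of CFI's simulations. Each is a componentwise monotone image of a standard normal vector, as its two-level model requires.

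### 3.2 MIXING FUNCTIONS

**Definition 1** *[**Regular mixing.**] The class $\mathcal G(L)$ consists of the $C^2$ diffeomorphisms $g$ of $\mathbb R^d$ satisfying, everywhere,*
$$\|Dg\|_{\rm op}\le L,\qquad\|(Dg)^{-1}\|_{\rm op}\le L,\qquad\big|\nabla\log|\det Dg|\big|\le L\sqrt d.$$

**Definition 2** *[**Additive coupling.**] For $0<\eta\le1$, the class $\mathcal A(\eta)$ consists of the maps*
$$g_F(z_c,z_s)=(z_c+F(z_s),\,z_s),$$
*where $F:\mathbb R^n\to\mathbb R^{n_c}$ is $C^\infty$ and $\eta$-Lipschitz. For these maps we split $x=(x_c,x_s)$ and $\epsilon=(\epsilon_c,\epsilon_s)$ accordingly.*

Justification. Definition 1 covers networks of fixed depth with square weights bounded in norm together with their inverses, and smooth activations with bounded second derivative and slope between two positive constants. A coupling preserves volume and satisfies $\|Dg_F-I\|_{\rm op}\le\eta$. In particular, $\mathcal A(\eta)\subset\mathcal G(2)$.

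## 4 CONTENT RECOVERABILITY

All proofs are in the Appendix.

### 4.1 BELOW THE THRESHOLD

Let $\hat z_{\rm inv}(x)$ be the content part of $g^{-1}(x)$. This is CFI's test-time likelihood maximization (its Eq. 35), with the true decoder and no penalty terms.

**Theorem 1** *For every $g\in\mathcal G(L)$ and every law of $(y,z_c)$,*
$$\mathrm{Err}(\hat z_{\rm inv})\le C(\sigma+\delta).$$

Thus a randomized content classifier with $L_\phi$-Lipschitz class probabilities loses at most $CL_\phi(\sigma+\delta)$ accuracy in any domain. This loss can be small even when the noise norm $\sigma\sqrt n$ is large.

### 4.2 ABOVE THE THRESHOLD

Call a domain a *sign domain* if $z_s\sim\mathcal N(\theta,I_n)$ for a vector $\theta\in\{\pm1\}^n$ that does not depend on the label.

**Theorem 2** *Fix $\eta\in(0,1]$. For every $n$ and $\sigma$, there are $g\in\mathcal A(\eta)$ and a distribution $\Pi$ over sign domains such that, for every law of $(y,z_c)$ and every predictor $\phi$,*
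$$\mathrm{Acc}_\Pi(\phi)\le p_{\max}+\frac{C(1+\mathbb E|z_c|)}{\delta}.$$

Justification. The predictor may know $\Pi$, and it need not use an invariant representation. Spurious correlation plays no role, since style is independent of the label in every sign domain.

The proof encodes a random vector $u$ in the domain mean. The clean style determines $u$ with a margin of order $\delta$, so a Lipschitz function $F$ can read $u$ and add it to the content. The noisy style is almost independent of $u$, so the predictor cannot subtract it.

That construction uses an exponentially large codebook. The failure also occurs for small circuits.

**Theorem 3** *There is an absolute constant $\mu$ with the following property. Fix $\eta\in(0,1]$. If $n\ge C\sigma^{-\mu}$, there are $g_F\in\mathcal A(\eta)$ and a distribution $\Pi$ over sign domains such that, for every law of $(y,z_c)$ and every predictor $\phi$,*
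$$\mathrm{Acc}_\Pi(\phi)\le p_{\max}+C(1+\mathbb E|z_c|)\,n^{-1/12}.$$
*The function $F$ is computed from the inputs $\tanh z_{s,i}$ by a circuit of $O(n)$ additions, multiplications and divisions, of depth $O(\log n)$.*

### 4.3 THE MINIMAX RATE

**Theorem 4** *With suprema over $g\in\mathcal A(1)$ and all laws of $(y,z_c)$,*
$$\sup\ \inf_{\hat z}\ \mathrm{Err}(\hat z)\asymp\sigma+\min(\delta^{3/2},\delta),\qquad\sup\ \mathrm{Err}(\hat z_{\rm inv})\asymp\sigma+\delta.$$

| Style dimension | Inversion | Best estimator |
|---|---|---|
| $n\le\sigma^{-2}$ | $\sigma$ | $\sigma$ |
| $\sigma^{-2}\le n\le\sigma^{-8/3}$ | $\sigma^2n^{1/2}$ | $\sigma$ |
| $\sigma^{-8/3}\le n\le\sigma^{-4}$ | $\sigma^2n^{1/2}$ | $\sigma^3n^{3/4}$ |
| $n\ge\sigma^{-4}$ | $\sigma^2n^{1/2}$ | $\sigma^2n^{1/2}$ |

Table 1: Worst-case recovery error for additive couplings, up to constants.

Justification. In the third row, a critically tuned code is readable before noise and unreadable after noise with probability of order $\delta$. On that event the error has order $\delta$, giving mean squared error $\delta^3$.

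Theorems 1 and 4 also settle consistency for $\mathcal G(L)$ with $L\ge2$. As $\sigma\to0$, the worst-case minimax error tends to zero if and only if $\sigma^4n\to0$.

## 5 PROPOSED METHOD

Let $g=g_F$. Suppose we receive a second, independent observation $x'$ whose style has the same unknown parameters $(\theta,v)$ as that of $x$. An observation from the same class and domain qualifies. When style does not depend on the label, any observation from the same domain qualifies.

Draw an independent $\zeta\sim\mathcal N(0,I_n)$ and set
$$\rho(v)=\frac{\sigma^2}{v+\sigma^2},\qquad\tilde s(v)=x_s-\rho(v)(x_s-x_s')+\sqrt{\rho(v)(v-\sigma^2)}\;\zeta.$$
Let $\hat v$ be $|x_s-x_s'|^2/(2n)-\sigma^2$, clipped to $[0.1,3]$. The estimator is
$$\hat z_{\rm pair}=x_c-F(\tilde s(\hat v)).$$

**Theorem 5** *For every $g_F\in\mathcal A(1)$, every $(\theta,v)\in\Theta$ and every $n$,*
$$\|\hat z_{\rm pair}-z_c\|_2\le C\sigma.$$

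Justification. The vector $\tilde s(v)$ is an exact sample from the conditional law of $z_s$ given $x_s$, although it is computed without knowing $\theta$.

## 6 AN EXAMPLE

Take equally likely labels $y=\pm1$ and $z_c\mid y\sim\mathcal N(3y,1)$. The true content gives accuracy $\Phi(3)>99.8\%$. Use the models of Theorem 2 with $\eta=0.01$, and let $\sigma\to0$ with $\sigma^4n\to\infty$.

The best DG accuracy tends to $50\%$. With one additional unlabeled test point, the sign of $\hat z_{\rm pair}$ has accuracy tending to $\Phi(3)$ in every sign domain.

## 7 RELATED WORKS

**Identifiability and DG.** CFI's deconvolution step follows Khemakhem et al. (2020). The content–style results of Kong et al. (2022), Li et al. (2023), Shrestha & Fu (2025) and Timilsina et al. (2026) concern identifying the model, which we assume has been done.

Known obstacles to DG include too few environments (Rosenfeld et al., 2021), too few samples (Dwork et al., 2026), and the cost of enforcing invariance (Nguyen et al., 2026). Theorem 2 involves none of these. That unlabeled test data can help is known (Blanchard et al., 2011), and the interpolation in § 5 resembles mixup (Zhang et al., 2018).

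**Functional estimation.** The closest lower bounds are those of Nemirovski (2000) and Koltchinskii & Zhilova (2021). The latter show that, in the worst case, smooth functionals of a *deterministic* vector observed in Gaussian noise cannot be estimated consistently once $n\asymp\sigma^{-2}$. In our setting this corresponds to style of zero variance, which CFI excludes. Theorem 1 shows that this barrier does not apply to nondegenerate Gaussian style. To our knowledge, the $\sigma^{-4}$ barrier for DG and the rate in Theorem 4 are new.

**Coding tools.** We use the wiretap construction of Wyner (1975), with the standard threshold-decoding and soft-covering analysis (Han & Verdú, 1993; Hayashi, 2006). The $\sqrt n$ fluctuations of information density underlie Strassen's (1962) coding bounds. Theorem 3 uses polarization (Arıkan, 2009; Guruswami & Xia, 2013), applied to wiretap channels by Mahdavifar & Vardy (2011), followed by parity and repetition steps in the spirit of Sahai & Vadhan (2003). Our use of these tools turns the decoder into a mixing function with a small Lipschitz constant.

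## 8 DISCUSSION

**Limitations:** The lower bounds are worst-case statements. The mixing function depends on $n$ and $\sigma$, and $\Pi$ ranges over exponentially many domains. We do not claim that typical generators are hard. We grant more than the conclusion of CFI's identifiability theorem and do not verify its hypotheses. Theorems 4 and 5 cover only additive couplings, and we do not know whether Theorem 3 holds with $\mu=4$.

**Conclusion:** With noisy observations, identifying a content–style model does not ensure DG. For Gaussian style and regular mixing, worst-case content recovery is possible precisely when $n\ll\sigma^{-4}$. For additive couplings, one more observation with the same style distribution removes this restriction.

## REFERENCES

- Arıkan (2009). Channel polarization. *IEEE Trans. Inf. Theory*.
- Blanchard, Lee & Scott (2011). Generalizing from several related classification tasks to a new unlabeled sample. *NeurIPS*.
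- CFI. Domain generalization via content factors isolation: a two-level latent variable modeling approach. Manuscript.
- Dwork, Ghasemi & Hu (2026). Rural readiness: domain generalization with adversarially chosen domains. arXiv:2610.40468.
- Fan (1953). Minimax theorems. *PNAS*.
- Gross (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.*
- Guo, Shamai & Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.
- Guruswami & Xia (2013). Polar codes: speed of polarization and polynomial gap to capacity. *FOCS*; arXiv:1304.4321.
- Han & Verdú (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory*.
- Hayashi (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory*.
- Khemakhem, Kingma, Monti & Hyvärinen (2020). Variational autoencoders and nonlinear ICA. *AISTATS*.
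- Koltchinskii & Zhilova (2021). Efficient estimation of smooth functionals in Gaussian shift models. arXiv:1810.02767.
- Kong et al. (2022). Partial identifiability for domain adaptation. arXiv:2306.06510.
- Li et al. (2023). Subspace identification for multi-source domain adaptation. arXiv:2310.04723.
- Mahdavifar & Vardy (2011). Achieving the secrecy capacity of wiretap channels using polar codes. *IEEE Trans. Inf. Theory*.
- Nemirovski (2000). *Topics in Non-parametric Statistics*. Saint-Flour lectures.
- Nguyen, Tran, Nguyen & Wong (2026). Learning subset-shared invariances for domain generalization with mixture-of-experts. arXiv:2606.25665.
- Otto & Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*
- Rosenfeld, Ravikumar & Risteski (2021). The risks of invariant risk minimization. *ICLR*.
- Sahai & Vadhan (2003). A complete problem for statistical zero knowledge. *JACM*.
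- Shrestha & Fu (2025). Content-style learning from unaligned domains. arXiv:2411.03755.
- Strassen (1962). Asymptotische Abschätzungen in Shannons Informationstheorie. *Third Prague Conference on Information Theory*.
- Talagrand (1996). Transportation cost for Gaussian and other product measures. *GAFA*.
- Timilsina, Nguyen, Shrestha & Fu (2026). Content-style identification via differential independence. arXiv:2605.17827.
- Wyner (1975). The wire-tap channel. *Bell Syst. Tech. J.*
- Zhang, Cisse, Dauphin & Lopez-Paz (2018). mixup: beyond empirical risk minimization. *ICLR*.

# Appendix

For couplings we abbreviate $s=z_s$ and $r=x_s=s+\sigma\epsilon_s$.

## A PROOF OF THEOREM 1

The following lemma is a per-sample version of the familiar Fisher information bound on transport along the heat flow (cf. Otto & Villani, 2000).

**Lemma 1** *Let $X\in\mathbb R^d$ have a positive $C^1$ density $p$ with $J=\mathbb E|\nabla\log p(X)|^2<\infty$. Let $\psi:\mathbb R^d\to\mathbb R^{n_c}$ be $L$-Lipschitz. For an independent standard normal $\epsilon$,*
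$$\|\psi(X+\sigma\epsilon)-\psi(X)\|_2\le L(\sigma\sqrt{n_c}+\sigma^2\sqrt J).$$

*Proof.* By mollification, assume that $\psi$ is smooth with bounded second derivatives. Define
$$Q(t)=\mathbb E|\psi(X+\sqrt t\epsilon)-\psi(X)|^2,\qquad V(x,w)=D\psi(x+w)^\top(\psi(x+w)-\psi(x)).$$
The heat equation gives $Q'(t)=\mathbb E\,\mathrm{div}_wV(X,\sqrt t\epsilon)$. Direct differentiation gives
$$\mathrm{div}_wV=\mathrm{div}_xV+\mathrm{tr}\big(D\psi(x+w)^\top D\psi(x)\big).$$
The trace is at most $n_cL^2$. For fixed $w$, both $V$ and its $x$-derivatives are bounded, so integration by parts yields
$$\mathbb E\,\mathrm{div}_xV=-\mathbb E[V\cdot\nabla\log p(X)]\le L\sqrt{JQ(t)}.$$
Hence the finite number $Q_*=\sup_{t\le\sigma^2}Q(t)$ satisfies $Q_*\le\sigma^2(L\sqrt{JQ_*}+n_cL^2)$. Solving for $\sqrt{Q_*}$ proves the claim. ∎

To prove the theorem, condition on $y$ and $z_c$. Let $z'=(z_c+\sigma\xi,z_s)$, with $\xi$ an independent standard normal vector. Then $z'$ is Gaussian with Fisher information at most $n_c/\sigma^2+10n$. By change of variables, $X=g(z')$ satisfies
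$$\sqrt J\le L\big(\sqrt{n_c}/\sigma+\sqrt{10n}+L\sqrt d\big).$$
The map $\psi=\hat z_{\rm inv}$ is $L$-Lipschitz, and
$$|\psi(x)-z_c|\le|\psi(X+\sigma\epsilon)-\psi(X)|+(L^2+1)\sigma|\xi|.$$
Lemma 1 bounds the $L^2$ norm of the right side by $C(\sigma+\delta)$. ∎

## B PROOFS OF THEOREMS 2 AND 3

### B.1 PRELIMINARIES

**Lemma 2** *Let $u$ be uniform on $[-A,A]^{n_c}$, let $\theta\in\{\pm1\}^n$ be drawn conditionally on $u$, and let $s\sim\mathcal N(\theta,I)$. Suppose that, for some probability law $\nu$,*
$$\mathbb E\min(1,|F(s)-u|/\sigma)\le\alpha,\qquad\mathrm{TV}\big(\mathrm{Law}(u,r),\mathrm{Law}(u)\otimes\nu\big)\le\alpha.$$
*If $\Pi$ is the law of the sign domain $\theta$, then under $g_F$ every predictor satisfies*
$$\mathrm{Acc}_\Pi(\phi)\le p_{\max}+2\alpha+\sqrt{n_c}\,\mathbb E|z_c|/(2A).$$

*Proof.* The pair $(y,z_c)$ is independent of $(u,\theta,s,\epsilon)$. We change the law of $(y,x_c,r)$ in three steps and bound the cost of each in total variation.

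1. Replace $F(s)$ by $u$ in $x_c=z_c+F(s)+\sigma\epsilon_c$. Conditionally on everything except $\epsilon_c$, this shifts a Gaussian. The cost is at most $\alpha$.
2. Replace $r$ by an independent draw from $\nu$, at cost $\alpha$.
3. Replace $z_c+u$ by $u$. Given $(y,z_c)$, translating the cube costs at most $\sum_i|z_{c,i}|/(2A)$.

The resulting observation is independent of $y$. ∎

### B.2 A CODE WITH A EUCLIDEAN MARGIN

**[Step 1: Information densities.]** Let $\theta$ be uniform on $\{\pm1\}^n$ and $s\sim\mathcal N(\theta,I)$. With $h(a)=\log(2/(1+e^{-a}))$, define
$$\imath(\theta,s)=\log\frac{p(s\mid\theta)}{p(s)}=\sum_ih(2\theta_is_i),\qquad\jmath(\theta,r)=\log\frac{p(r\mid\theta)}{p(r)}=\sum_ih\Big(\frac{2\theta_ir_i}{1+\sigma^2}\Big).$$
Since $h$ is 1-Lipschitz, $\imath(\theta,\cdot)$ is $2\sqrt n$-Lipschitz.

Let $I(v)$ be the mutual information between a uniform sign and its observation in Gaussian noise of variance $v$. The identity of Guo et al. (2005) states that $-I'(v)=\mathrm{mmse}(v)/(2v^2)$, where $\mathrm{mmse}(v)$ is the least mean squared error for estimating the sign. This lies between positive constants on $[1,2]$, so
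$$\gamma:=I(1)-I(1+\sigma^2)\asymp\sigma^2.\tag{1}$$
Set
$$t=n\gamma/6\asymp\delta^2/\sigma^2,\qquad D=t/(2\sqrt n)\asymp\delta,\qquad R=\mathbb E\jmath+2t.$$
Consider the event $K=\{\jmath\le R-t,\ \imath\ge R+2t\}$, and let $\omega=P(K)$.

We have $\mathbb E\imath=R+4t$, and both $\imath$ and $\jmath$ have variance at most $Cn$. Chebyshev's inequality gives
$$\omega\ge1-C/\delta^2.\tag{2}$$

For small $\delta$, note that $K$ contains $\{|\jmath-\mathbb E\jmath|\le t\}\cap\{\imath-\jmath\ge5t\}$. The summands of $\jmath$ have variance between positive constants and bounded third moment, uniformly in $\sigma$. By the Berry–Esseen theorem, the first event has probability at least $c\min(1,\delta)-C/\sqrt n$.

Each summand of $\imath-\jmath$ has absolute value at most $2|\sigma^2s_i-\sigma\epsilon_{s,i}|$. Thus $\imath-\jmath$ has mean $6t$ and variance at most $12n\sigma^2$, and the second event fails with probability at most $C/t$. Therefore
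$$\omega\ge c\min(1,\delta)-C/\sqrt n-C/t.\tag{3}$$

**[Step 2: Separated decoding sets.]** For an integer $B\ge2$, draw $B$ bins, each containing $M=\lceil e^R\rceil$ independent uniform words from $\{\pm1\}^n$. Let $S_b$ be the set of $s$ such that

- $\imath(\theta',s)\ge R+2t$ for some word $\theta'$ in bin $b$, and
- $\imath(\theta',s)\le R+t$ for every word $\theta'$ in the other bins.

The Lipschitz bound on $\imath$ shows that distinct sets $S_b$ are at distance at least $D$.

Given vectors $a_b\in\mathbb R^{n_c}$ with $|a_b|\le\eta D/4$, there is consequently a smooth $\eta$-Lipschitz $F$ with
$$F=a_b\quad\text{on }S_b\text{ for every }b.\tag{4}$$
Indeed, let $\chi$ equal 1 on $[0,D/4]$, equal 0 on $[D/2,\infty]$, and be linear in between. The functions $a_b\chi(\mathrm{dist}(\cdot,S_b))$ are $\eta$-Lipschitz and are nonzero on disjoint open sets. Their sum is therefore $\eta$-Lipschitz. Mollifying it at radius $D/4$ gives $F$.

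**[Step 3: Hiding the bin.]** Let $f_\theta$ be the density of the subprobability measure $P(r\in\cdot\,,K\mid\theta)$, and let $\bar f=\mathbb E_\theta f_\theta$ for uniform $\theta$. Then $\int\bar f=\omega$ and $f_\theta(r)\le e^{R-t}p(r)$.

Let $\tilde f_b$ be the average of $f_\theta$ over bin $b$. Taking expectations over the codebook and using Cauchy–Schwarz twice,
$$\mathbb E\int|\tilde f_b-\bar f|\le\int\sqrt{\mathbb E_\theta f_\theta^2/M}\le\int\sqrt{e^{-t}p\bar f}\le e^{-t/2}.$$

Let $f_b\le\tilde f_b$ be the density of $P(r\in\cdot\,,K,s\in S_b)$ when $\theta$ is drawn uniformly from bin $b$. On $K$, we can have $s\notin S_b$ only if a word in another bin has $\imath>R+t$. Those words are independent of $s$, and $\mathbb E_{\theta'}e^{\imath(\theta',s)}=1$. Markov's inequality and a union bound give
$$\mathbb E\int(\tilde f_b-f_b)\le BMe^{-R-t}\le2Be^{-t}.$$
We may therefore fix a codebook with
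$$\frac1B\sum_b\int|f_b-\bar f|\le\beta:=e^{-t/2}+2Be^{-t}.\tag{5}$$

### B.3 PROOF OF THEOREM 2

Assume $\delta\ge1$, since the claim is otherwise trivial. Set $A=\eta D/(4\sqrt{n_c})$. Divide $[-A,A]^{n_c}$ into $B=(\lceil t\rceil+1)^{n_c}$ equal cubes with centers $a_b$, and choose the codebook and $F$ as in (4) and (5). Then $\beta\le C/t\le C/\delta$.

Draw $u$ uniformly from the large cube. Let $b$ be the index of its cell, and draw $\theta$ uniformly from bin $b$. By (2) and (5),
$$P(s\in S_b)\ge\omega-\beta\ge1-C/\delta.$$
On this event,
$$\frac{|F(s)-u|}\sigma\le\frac{D}{4t\sigma}=\frac1{8\sigma\sqrt n}\le\frac1\delta.$$

Next, let $\nu$ be any probability density dominating $\bar f$. The conditional density $q_b$ of $r$ given $u$ dominates $f_b$. The triangle inequality through $f_b$ and $\bar f$ gives
$$\frac1B\sum_b\int|q_b-\nu|\le2(1-\omega)+2\beta\le C/\delta.$$
Lemma 2 applies with $\alpha=C/\delta$ and $A\asymp\delta$. ∎

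### B.4 PROOF OF THEOREM 3

**[Step 1: Polarization.]** Let $W$ be a symmetric channel with input $b\in\{\pm1\}$. The channel $W^+$ sends $b$ through two independent copies of $W$. The channel $W^-$ sends $bb'$ and $b'$, where $b'$ is a fresh uniform sign. By symmetry, these are equivalent to Arıkan's transforms.

Write $H(W)$ for the conditional entropy, in bits, of a uniform input given the output. We use two published facts (Guruswami & Xia, 2013, Eq. 7 and Lemma 8):

- The average of $H(W^+)$ and $H(W^-)$ equals $H(W)$.
- The average of $\sqrt{H(1-H)}$ over $W^+$ and $W^-$ is at most $2^{-\lambda}$ times its value at $W$, for an absolute constant $\lambda\in(0,1]$.

They are stated for finite output alphabets. They extend to our channels by taking increasingly fine symmetric quantizations, since conditional entropies converge by martingale convergence.

Let $W$ and $V$ be the Gaussian channels with noise variances $1$ and $1+\sigma^2$. Put $N=2^\ell$ and $\varepsilon=N^{-\lambda}\le1/2$. By the second fact and Markov's inequality, at most a fraction $\sqrt\varepsilon$ of the words $w\in\{+,-\}^\ell$ have $H(W^w)\in[\varepsilon,1-\varepsilon]$. The same holds for $V$. By the first fact, the average of $H(V^w)-H(W^w)$ is $\gamma/\log2$.

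If no word satisfied
$$H(W^w)<\varepsilon,\qquad H(V^w)>1-\varepsilon,\tag{6}$$
that average would be at most $\varepsilon+2\sqrt\varepsilon$. By (1), a word satisfying (6) therefore exists when $N\ge C\sigma^{-4/\lambda}$.

**[Step 2: A smooth decoder.]** This word defines a random encoding of a uniform sign $b$ by a vector $\theta\in\{\pm1\}^N$. Let $\psi(s)=\mathbb E[b\mid s]$ and $\psi'(r)=\mathbb E[b\mid r]$. The entropy of a sign with mean $m$ lies between $1-m^2$ and $1-m^2/2$. Thus (6) gives $\mathbb E\psi^2\ge1-\varepsilon$ and $\mathbb E\psi'^2\le2\varepsilon$.

A minus step multiplies two independent posterior means, so it squares these second moments. Fix a power of two $q$ with $q\lambda\ge4$, and apply $\log_2q$ further minus steps. For $N\ge C$, we obtain an encoding of length $qN$ with
$$a:=\mathbb E\psi^2\ge\tfrac12,\qquad\mathbb E\psi'^2\le N^{-3}.$$
Since $\mathbb E\psi=0$ and $\mathbb E[b\psi]=a$, we have $\mathbb E[\psi\mid b]=ab$.

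The function $\psi$ is smooth, and $\partial_i\psi=\mathrm{Cov}(b,\theta_i\mid s)$. It is therefore $\sqrt{qN}$-Lipschitz. By Bayes' rule it is computed by a balanced binary tree with leaves $\tanh s_i$, minus nodes $\psi_1\psi_2$, and plus nodes $(\psi_1+\psi_2)/(1+\psi_1\psi_2)$.

**[Step 3: Encoding the shift.]** Put $A=(\eta/2)\sqrt{N/q}$ and draw $u$ uniformly from $[-A,A]^{n_c}$. For each content coordinate $i$, draw $N^2$ conditionally independent signs with mean $u_i/A$. Encode them independently in disjoint style blocks $s^{(i,j)}$, and define
$$F_i(s)=\frac A{aN^2}\sum_{j=1}^{N^2}\psi(s^{(i,j)}).$$
Since the blocks are disjoint, $F$ has Lipschitz constant at most $2A\sqrt{q/N}=\eta$. Also $\mathbb E[F(s)\mid u]=u$ and $\mathbb E|F(s)-u|^2\le n_c/N$. As $N\ge\sigma^{-4}$, the first hypothesis of Lemma 2 holds with $\alpha=CN^{-1/4}$.

Let $\nu$ be the law of $r$ when all the encoded signs are uniform. Given $u$, a block has density $1+(u_i/A)\psi'$ relative to its law under $\nu$. The total $\chi^2$-divergence is thus at most
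$$(1+N^{-3})^{n_cN^2}-1\le C/N.$$
This verifies the second hypothesis.

Finally, take $N$ to be the largest power of two with $n_cqN^3\le n$, and set unused means to 1. Then $N\asymp n^{1/3}$, and all conditions on $N$ hold when $n\ge C\sigma^{-12/\lambda}$. Lemma 2 gives the accuracy bound. The trees and their sums have the stated size and depth. ∎

## C PROOF OF THEOREM 4

Write $\kappa=\min(1,\delta)$, so the claimed minimax rate is $\sigma+\delta\sqrt\kappa$.

### C.1 LOWER BOUND

Taking $F=0$ and $z_c\sim\mathcal N(0,\sigma^2I)$ gives Bayes error $\sigma\sqrt{n_c/2}$. It remains to treat $\delta\sqrt\kappa\ge C_0\sigma$, for a large constant $C_0$.

In this range $1/t\le C\kappa/C_0^2$. Also $1/\sqrt n=\sigma^2/\delta\le\kappa/C_0$, as one checks separately for $\delta\le1$ and $\delta\ge1$. Use § B.2 with $B=2$, so that $\beta\le C/t$. For large $C_0$, (3) and (5) give
$$\int\min(f_1,f_2)\ge\omega-2\beta\ge c\kappa.$$

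Let $A=D/4$. Choose $a_1=-a_2$ of norm $A$, and take a 1-Lipschitz $F$ satisfying (4). Let $z_c\sim\mathcal N(0,A^2I)$, with density $\varphi$. Draw a uniform bin $b\in\{1,2\}$ and a uniform word in it.

Reveal $\epsilon_c$ to the estimator, which then observes $r$ and $m=z_c+F(s)$. On $\{s\in S_b\}$, the content is $m-a_b$. The two candidates are $2A$ apart, so any estimate is at least $A$ from one of them. Hence
$$P(|\hat z-z_c|\ge A)\ge\frac12\int\min_bf_b(r)\,dr\int\min_b\varphi(m-a_b)\,dm\ge c\kappa,$$
because the last integral equals $2\Phi(-1)$. The average squared error is at least $cA^2\kappa\asymp\delta^2\kappa$. The worst-domain squared error is no smaller.

### C.2 UPPER BOUND

**[Step 1: Reduction to a prior.]** Use $\hat z=x_c-T(r)$, whose error is $F(s)-T(r)+\sigma\epsilon_c$. For measurable $T$ of at most linear growth, the risk $\mathbb E_{\theta,v}|F(s)-T(r)|^2$ is finite, convex in $T$, and continuous on $\Theta$.

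Its average is affine and continuous on the weakly compact convex set of priors on $\Theta$. Under these conditions, the minimax theorem (Fan, 1953) allows the infimum over $T$ and the supremum over priors to be exchanged. It suffices to find, for each prior, a $T$ with average risk at most $C(\sigma^2+\delta^2\kappa)$.

Fix a prior and put $v_0=0.1$. Write
$$s=U+\sqrt{v_0}\,\xi,\qquad U=\theta+\sqrt{v-v_0}\,\xi',$$
with independent standard normals $\xi,\xi'$. Define $m_1(s)=\mathbb E[U\mid s]$ and $m_2(r)=\mathbb E[U\mid r]$. The function $m_2$ has linear growth, because $\mathbb E[U\mid r,\theta,v]$ is a convex combination of $r$ and $\theta$. Since $U\to s\to r$ is a Markov chain,
$$\Delta:=\mathbb E|m_1(s)-m_2(r)|^2=\mathbb E|U-m_2(r)|^2-\mathbb E|U-m_1(s)|^2.$$

**[Step 2: Stability of the posterior mean.]** We claim that
$$\Delta\le Cn\kappa+1.\tag{7}$$
The bound $\Delta\le\mathbb E|U-r|^2\le n$ handles $\delta\ge1$. Suppose $\delta\le1$.

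Let $\bar m(s)$ be the projection of $m_1(s)$ onto the ball of radius $R_0=2\sqrt{v_0n}$ about $s$. Set
$$\mathcal L(U,w)=|\bar m(U+w)-U|^2\le(R_0+|w|)^2.$$
When $|w|\le R_0$, the ball contains $U$, so projection cannot increase the error. Consequently,
$$\mathbb E\mathcal L(U,\sqrt{v_0}\xi)\le\mathbb E|U-m_1(s)|^2+4v_0\mathbb E\big[|\xi|^2;\,|\xi|^2>4n\big].$$
The last term is less than 1. Indeed, $|\xi|^2\le4(|\xi|^2-n)^2/(9n)$ on that event, and $\mathrm{Var}|\xi|^2=2n$.

Since $\sigma^2/v_0\le0.4$ and $\delta\le1$,
$$\chi^2\big(\mathcal N(0,(v_0+\sigma^2)I)\,\|\,\mathcal N(0,v_0I)\big)=(1-\sigma^4/v_0^2)^{-n/2}-1\le C\delta^2.$$
Moreover, $\|\mathcal L(U,\sqrt{v_0}\xi)\|_2\le Cn$. Optimality of $m_2$ and Cauchy–Schwarz give
$$\mathbb E|U-m_2(r)|^2\le\mathbb E\mathcal L(U,\sqrt{v_0+\sigma^2}\,\xi)\le\mathbb E\mathcal L(U,\sqrt{v_0}\xi)+Cn\delta.$$
This proves (7).

**[Step 3: Gaussian approximation of the posterior.]** Differentiating the Gaussian mixture density of $s$ gives
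$$\nabla_s\log p(s\mid r)=\frac{m_1(s)-s}{v_0}+\frac{r-s}{\sigma^2}.$$
Replacing $m_1(s)$ by $m_2(r)$ gives the score of a Gaussian law $\Gamma_r$. Its covariance is $\tau^2I$, where $\tau^2=(v_0^{-1}+\sigma^{-2})^{-1}\le\sigma^2$.

For a Gaussian $\Gamma$ with this covariance, the inequalities of Talagrand (1996) and Gross (1975) state that
$$W_2^2(P,\Gamma)\le2\tau^2\,\mathrm{KL}(P\|\Gamma)\le\tau^4\,\mathbb E_P\Big|\nabla\log\frac{dP}{d\Gamma}\Big|^2.$$
Together with (7), they yield
$$\mathbb E\,W_2^2\big(p(\cdot\mid r),\Gamma_r\big)\le\sigma^4\Delta/v_0^2\le C(\delta^2\kappa+\sigma^4).$$

Take $T(r)=\int F\,d\Gamma_r$, which has linear growth. The Gaussian Poincaré inequality gives $\int|F-T(r)|^2d\Gamma_r\le n_c\sigma^2$. Since $F$ is 1-Lipschitz, coupling the two conditional laws gives
$$\|F(s)-T(r)\|_2\le(\mathbb EW_2^2)^{1/2}+\sigma\sqrt{n_c}\le C(\sigma+\delta\sqrt\kappa).$$

### C.3 THE RATE OF INVERSION

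Theorem 1 gives the upper bound. For the lower bound, take $\theta=0$, $v=1$ and $F(s)=(|s|,0,\dots,0)$. The inversion error is $F(s)-F(r)+\sigma\epsilon_c$. Its mean has norm
$$(\sqrt{1+\sigma^2}-1)\,\mathbb E|s|\asymp\delta,$$
and its total variance is at least $n_c\sigma^2$. Mollifying $F$ at a sufficiently small radius preserves both bounds and gives a member of $\mathcal A(1)$. ∎

## D PROOF OF THEOREM 5

Write $\rho=\rho(v)$. Given $x_s$, the true style has law
$$\mathcal N\big((1-\rho)x_s+\rho\theta,\ \rho vI\big).$$
Since $x_s'\sim\mathcal N(\theta,(v+\sigma^2)I)$ is independent of $x$, the conditional law of $\tilde s(v)$ is Gaussian with the same mean. Its variance per coordinate is
$$\rho^2(v+\sigma^2)+\rho(v-\sigma^2)=\rho v.$$
Thus $z_s$ and $\tilde s(v)$ are conditionally independent draws from one Gaussian. The Poincaré inequality gives
$$\mathbb E|F(z_s)-F(\tilde s(v))|^2\le2n_c\rho v\le2n_c\sigma^2.$$

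It remains to replace $v$ by $\hat v$. The variable $|x_s-x_s'|^2/(2(v+\sigma^2))$ is $\chi^2_n$, so $\|\hat v-v\|_4\le C/\sqrt n$. As $\sigma^2\le0.04$, both $\rho(v)$ and $\sqrt{\rho(v)(v-\sigma^2)}$ have derivatives bounded by $C\sigma$ on $[0.1,3]$. Hölder's inequality gives
$$\|\tilde s(\hat v)-\tilde s(v)\|_2\le C\sigma\|\hat v-v\|_4\big(\|x_s-x_s'\|_4+\|\zeta\|_4\big)\le C\sigma.$$
Finally, $\hat z_{\rm pair}-z_c=F(z_s)-F(\tilde s(\hat v))+\sigma\epsilon_c$, and the triangle inequality completes the proof. ∎
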